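\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ce}{\mathcal{C}}
\newcommand{\hl}{\hat{\ell}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of the Individual Regret Bound\\ for Cooperative Nonstochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a communication graph play the same nonstochastic $K$-armed bandit for $T$ steps. Bar-On and Mansour proved that every agent $v$ can be guaranteed expected regret $\widetilde{O}\big(\sqrt{(1+K/|\Nb(v)|)T}\big)$, where $\Nb(v)$ is its neighborhood, whether or not the graph is known. We give a short, self-contained proof. Their two iterative partitioning procedures are replaced by one shortest-path formula and one arbitrary maximal independent set, analyzed by a single induction. The proof gives smaller constants and does not need the assumption $T\ge K^2\ln K$. An appendix adapts it to remove all dependence of the regret on the number of agents, which answers a question from their paper.
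\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $K$ actions and sees the loss of that action alone. For arbitrary loss sequences, the optimal regret over $T$ steps has order $\sqrt{KT}$, compared with $\sqrt{T\ln K}$ for a learner who sees every loss (see, e.g., \citealp{bubeck2012}). Agents who face the same losses and share observations over a graph can hope to close part of this gap.

\citet{cesa2019} showed how much can be gained on average over the $N$ agents, and asked for a guarantee that covers each of them. \citet{baron2019} provided one. Let $\Nb(v)$ consist of $v$ and its neighbors, and put
\[
b(v)=\sqrt{1+\frac{K}{|\Nb(v)|}}.
\]
Their theorem states that if $T\ge K^2\ln K$ and the graph is known (the \emph{informed} setting), then all agents can simultaneously achieve expected regret $R_T(v)\le 12\,b(v)\sqrt{T\ln K}$. If each agent knows only its neighbors and a bound $\bar N\ge N$ (the \emph{uninformed} setting), the guarantee grows by the additive term $12K\ln(K^2\bar NT)+1$.

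We give a simpler proof of both statements. For every $T$ we obtain
\[
R_T(v)\le 8\,b(v)\sqrt{T\ln K}
\]
in the informed setting, and the smaller additive term $4\sqrt K+12\ln(\bar NT)+6$ in the uninformed setting.

We keep the architecture of Bar-On and Mansour: some agents, the centers, run exponential weights, and the others copy them. The difficulty lies in choosing the centers. A center needs its neighbors to copy it, but such a neighbor may have a much larger degree, or may be needed to relay a better center's distribution. The original proof adds centers in order of degree, recomputes the components after each addition, and bounds the harm that later centers do to agents already served. The two settings need different procedures, whose analysis takes eight lemmas and two theorems.

Our main idea is to settle who may be a center before choosing any. In units of $\sqrt{T\ln K}$, copying a center $u$ from $d$ hops away costs at most $4b(u)+d$. So we give each agent the price
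\[
f(v)=\min_{u}\{4b(u)+\dist(u,v)\},
\]
which it would pay if every agent were available as a center, and we allow $v$ to be a center only if $u=v$ attains the minimum. Prices change by at most $1$ along an edge. An agent forced to copy a nearby center therefore loses only an additive constant, whichever center that is. As a result, \emph{any} maximal well-separated set of eligible agents works, with no ordering and no recomputation.

Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:policy} describes the policy, and Section~\ref{sec:partition} builds the partition. Section~\ref{sec:analysis} proves the regret bounds and Section~\ref{sec:conclusions} concludes.

\subsection{Additional related works}

Besides the architecture, we take from \citet{baron2019} the idea of trading a center's degree against its distance, which they express through a multiplicative ``mass''. We also follow them in separating centers with the algorithm of \citet{luby1986} and \citet{alon1986}. Following high-degree agents appears earlier, for stochastic losses, in \citet{kolla2018}. \citet{yi2023} sharpen the regret when $K$ is large relative to the degrees by using the Tsallis entropy at the centers. They rely on the partition of Bar-On and Mansour.

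Our analysis of a center adapts the look-ahead argument of \citet{gyorgy2021} for delayed Exp3 \citep{auer2002} to an average of several samples. That argument needs no upper bound on the ratio of consecutive distributions, which is why the condition on $T$ disappears. Controlling delay by the drift of exponential weights is also done by \citet{cesa2019} and \citet{baron2019}. The formula for $f$ is the classical Lipschitz envelope \citep{mcshane1934}, and \citet{miller2013} cluster graphs by such shifted distances, with random shifts. Everything we need for the two main bounds is proved below.

\section{Preliminaries}\label{sec:prelim}

The model is that of \citet{baron2019}. There are $K\ge2$ actions, and the agents are the vertices of a connected undirected graph $G=\langle V,E\rangle$ with distance $\dist$. We assume $N=|V|\ge2$, since a lone agent can run Exp3. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance. At step $t$, each agent $v$ draws an action $I_t(v)$ from a distribution $p_t^v$, independently of the other agents given the past. It then sends $\langle v,t,I_t(v),\ell_t(I_t(v)),p_t^v\rangle$ to its neighbors. Its regret is
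\[
R_T(v)=\E\Big[\sum_{t=1}^T\ell_t(I_t(v))\Big]-\min_j\sum_{t=1}^T\ell_t(j).
\]
All agents know $K$ and $T$. As in the original paper, uninformed agents may spend initial steps exchanging short messages to organize themselves, and these steps count toward the regret.

We use two standard facts about exponential weights.

\begin{lem}\label{lem:ew}
Let $\eta>0$ and $\hl_1,\dots,\hl_T\in[0,\infty)^K$. Let $p_1$ be uniform and $p_{t+1}(i)=p_t(i)e^{-\eta\hl_t(i)}/Z_t$, where $Z_t$ normalizes. Then for every action $j$,
\begin{gather}
p_{t+1}(j)\ge p_t(j)e^{-\eta\hl_t(j)},\label{eq:drift}\\
\sum_{t=1}^T\big(\langle p_{t+1},\hl_t\rangle-\hl_t(j)\big)\le\frac{\ln K}{\eta}.\label{eq:ahead}
\end{gather}
\end{lem}

\begin{proof}
The first inequality holds because $Z_t\le1$. By Jensen's inequality, $1/Z_t=\sum_ip_{t+1}(i)e^{\eta\hl_t(i)}\ge e^{\eta\langle p_{t+1},\hl_t\rangle}$. Hence $\eta(\langle p_{t+1},\hl_t\rangle-\hl_t(j))\le\ln p_{t+1}(j)-\ln p_t(j)$, and the right side telescopes to at most $\ln K$.
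\end{proof}

\begin{defn}
A \emph{2-MIS} of $S\subseteq V$ is a subset $C\subseteq S$ whose elements are at pairwise distance at least $3$ in $G$, and which is maximal with this property. Maximality means that $\dist(v,C)\le2$ for all $v\in S$.
\end{defn}

\section{The center-based policy}\label{sec:policy}

The policy runs on the following structure.

\begin{defn}\label{def:partition}
A \emph{partition} consists of a set $C\subseteq V$ of \emph{centers} and, for each $v\notin C$, an \emph{origin neighbor} $U(v)$ adjacent to $v$, such that:
\begin{enumerate}
\item every neighbor $v$ of a center $c$ is a non-center with $U(v)=c$;
\item iterating $U$ from any agent $v$ leads to a center.
\end{enumerate}
We denote this center by $\Ce(v)$ and the number of hops by $d(v)$. For a center $c$, we have $\Ce(c)=c$ and $d(c)=0$.
\end{defn}

A non-center repeats the last distribution of its origin neighbor. A center runs exponential weights on the plain average of its neighbors' Exp3 estimates. It leaves out its own sample, so that all the samples it uses come from one distribution. Algorithm~\ref{alg:policy} gives the details.

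\begin{algorithm}[ht]
\caption{Center-based policy, agent $v$}\label{alg:policy}
\begin{algorithmic}[1]
\State Let $p_1^v$ be uniform, and let $\eta(v)=\frac1{b(v)}\sqrt{\frac{\ln K}{T}}$.
\For{$t=1,\dots,T$}
\State Play $I_t(v)\sim p_t^v$ and exchange messages with the neighbors.
\State If $v\notin C$, set $p_{t+1}^v=p_t^{U(v)}$.
\State If $v\in C$, set $p_{t+1}^v(i)\propto p_t^v(i)\exp(-\eta(v)\hl_t^v(i))$, where
\[
\hl_t^v(i)=\frac1{|\Nb(v)|-1}\sum_{u\in\Nb(v)\setminus\{v\}}\frac{\ell_t(i)\,\mathbb{I}\{I_t(u)=i\}}{p_t^u(i)}.
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Partitioning the graph}\label{sec:partition}

One construction, Algorithm~\ref{alg:partition}, serves both settings. Ties between neighbors are broken by identifier.

\begin{algorithm}[ht]
\caption{Partition-by-Price}\label{alg:partition}
\begin{algorithmic}[1]
\State Give each agent the \emph{price} $f(v)=\min_{u\in V}\{4b(u)+\dist(u,v)\}$.
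\State Let $C$ be any 2-MIS of the set of \emph{candidates} $S=\{v\mid f(v)=4b(v)\}$.
\State If $\dist(v,C)\in\{1,2\}$, let $U(v)$ be a neighbor of $v$ that is closer to $C$.
\State If $\dist(v,C)>2$, let $U(v)$ be a neighbor of $v$ of smallest price.
\end{algorithmic}
\end{algorithm}

\paragraph{The informed setting}
Every agent runs the whole construction before play begins, choosing $C$ greedily in order of identifiers. All agents obtain the same output.

\paragraph{The uninformed setting}
The agents play arbitrary actions during the following two phases, and then run Algorithm~\ref{alg:policy} with the remaining number of steps as the horizon.

The first phase computes prices by the Bellman--Ford iteration. Each agent starts from $f_0(v)=4b(v)$ and, for $\lfloor4\sqrt K\rfloor+1$ steps, sends its value to its neighbors and updates
\[
f_{s+1}(v)=\min\Big\{f_s(v),\;1+\min_{u\in\Nb(v)}f_s(u)\Big\}.
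\]

The second phase is a single run of Luby's algorithm, with $L=\lceil\log_2(\bar N^2T)\rceil$ iterations. Initially all candidates are active. In each iteration, every active candidate draws a uniform number from $[0,1]$, and joins $C$ if its number is the largest drawn within distance $2$. Candidates within distance $2$ of $C$ then become inactive. An iteration takes four steps: two to spread the largest numbers, and two to announce the new centers. The announcements also tell each agent whether it is at distance $1$ or $2$ from $C$, and through which neighbor.

\section{Regret analysis}\label{sec:analysis}

We first bound the regret on an arbitrary partition, and then evaluate the bound on ours.

\subsection{Individual regret on a given partition}

\begin{lem}\label{lem:regret}
On any partition, Algorithm~\ref{alg:policy} guarantees for every agent $v$ that
\[
R_T(v)\le\big(4b(\Ce(v))+d(v)\big)\sqrt{T\ln K}.
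\]
\end{lem}

\begin{proof}
Let $c=\Ce(v)$, $d=d(v)$ and $n=|\Nb(c)|-1$, and write $p_t,\hl_t,\eta$ for the variables of $c$. For $t\le0$, let $p_t$ be uniform and $\hl_t=0$, so that \eqref{eq:drift} still holds. At step $t$, agent $v$ draws from $p_{t-d}$, and the $n$ neighbors of $c$ draw from $p_{t-1}$.

\emph{The regret of a neighbor.} Let $\E_t$ denote expectation given the steps before $t$. The number of neighbors playing $i$ is conditionally binomial with parameters $n$ and $p_{t-1}(i)$, so
\[
\E_t[\hl_t(i)]=\ell_t(i),\qquad \E_t[\hl_t(i)^2]\le1+\frac1{n\,p_{t-1}(i)}.
\]
Applying \eqref{eq:drift} twice and using $1-e^{-x}\le x$ gives $p_{t-1}(i)-p_{t+1}(i)\le\eta\,p_{t-1}(i)(\hl_{t-1}(i)+\hl_t(i))$. Therefore
\[
\E\langle p_{t-1}-p_{t+1},\hl_t\rangle
\le\eta\,\E\sum_ip_{t-1}(i)\big(\hl_{t-1}(i)\hl_t(i)+\hl_t(i)^2\big)
\le\eta\Big(2+\frac Kn\Big),
\]
where we took $\E_t$ and then $\E_{t-1}$, noting that $p_{t-1}$ is determined before step $t-1$. Sum over $t$ and add the expectation of \eqref{eq:ahead}. With $\bar p_t=\E[p_t]$, we get for every action $j$
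\begin{equation}\label{eq:neighbor}
\sum_{t=1}^T\big(\langle\bar p_{t-1},\ell_t\rangle-\ell_t(j)\big)\le\frac{\ln K}\eta+\eta T\Big(2+\frac Kn\Big).
\end{equation}

\emph{The cost of delay.} By \eqref{eq:drift}, $\bar p_s(i)-\bar p_{s+1}(i)\le\eta\,\E[p_s(i)\hl_s(i)]\le\eta\,\bar p_s(i)$. Summing the positive parts over $i$ shows that $\bar p_s$ and $\bar p_{s+1}$ are at total variation distance at most $\eta$. Since $\ell_t$ is a fixed vector in $[0,1]^K$, it follows that $\langle\bar p_{t-d}-\bar p_{t-1},\ell_t\rangle\le\eta|d-1|\le\eta(d+1)$. Combining this with \eqref{eq:neighbor} and $n\ge|\Nb(c)|/2$,
\[
R_T(v)\le\frac{\ln K}\eta+\eta T\Big(3+\frac Kn+d\Big)
\le\frac{\ln K}\eta+\eta T\big(3b(c)^2+d\big)
=\Big(4b(c)+\frac d{b(c)}\Big)\sqrt{T\ln K}.
\]
The lemma follows because $b(c)\ge1$.
\end{proof}

\subsection{Analyzing Partition-by-Price}

The next theorem says that no agent pays more than $4$ above its price.

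\begin{thm}\label{thm:partition}
Algorithm~\ref{alg:partition} outputs a partition in which every agent $v$ satisfies
\[
4b(\Ce(v))+d(v)\le f(v)+4.
\]
\end{thm}

\begin{proof}
Centers are at distance at least $3$ from each other. So a neighbor of a center $c$ is neither a center nor adjacent to another one, and its origin neighbor is $c$. We prove that $v$ reaches a center and satisfies the inequality by induction over the agents in increasing order of price.

Suppose $\dist(v,C)\le2$. Then $v$ reaches a center $c$ in $d(v)\le2$ hops. Since $c$ is a candidate, $4b(c)=f(c)$. The triangle inequality in the definition of $f$ gives $f(c)\le f(v)+2$. Thus $4b(c)+d(v)\le f(v)+4$.

Suppose $\dist(v,C)>2$. By maximality of $C$, $v$ is not a candidate, so the minimum defining $f(v)$ is attained at some $u\ne v$. The next agent on a shortest path from $v$ to $u$ has price at most $f(v)-1$, and hence $f(U(v))\le f(v)-1$. By induction $U(v)$ reaches a center. Then $v$ reaches the same center with one more hop, and
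\[
4b(\Ce(v))+d(v)\le\big(f(U(v))+4\big)+1\le f(v)+4.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:informed}
In the informed setting, for every $T\ge1$ and every agent $v$,
\[
R_T(v)\le8\sqrt{(\ln K)\Big(1+\frac K{|\Nb(v)|}\Big)T}.
\]
\end{cor}

\begin{proof}
Combine Lemma~\ref{lem:regret} and Theorem~\ref{thm:partition} with $f(v)+4\le4b(v)+4\le8b(v)$.
\end{proof}

\subsection{Analyzing the uninformed implementation}

It remains to account for the two preliminary phases.

\begin{cor}\label{cor:uninformed}
In the uninformed setting, for every $T\ge1$ and every agent $v$,
\[
R_T(v)\le8\sqrt{(\ln K)\Big(1+\frac K{|\Nb(v)|}\Big)T}+4\sqrt K+12\ln(\bar NT)+6.
\]
\end{cor}

\begin{proof}
By induction on $s$, $f_s(v)$ is the minimum of $4b(u)+\dist(u,v)$ over the agents $u$ within distance $s$ of $v$. An agent $u$ attaining $f(v)$ satisfies
\[
\dist(u,v)\le4b(v)-4b(u)\le4\sqrt{1+K}-4\le4\sqrt K.
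\]
So after the first phase, each agent knows its own price and those of its neighbors. The second phase yields a 2-MIS of $S$ with probability at least $1-1/T$, by the standard analysis of Luby's algorithm (Appendix~\ref{app:luby}).

The two phases last at most $4\sqrt K+1+4L\le4\sqrt K+12\ln(\bar NT)+5$ steps, each adding at most $1$ to the regret. Conditioned on any successful outcome, the agents hold an output of Algorithm~\ref{alg:partition}, so the bound of Corollary~\ref{cor:informed} applies to the remaining steps, if there are any. Failure adds at most $T\cdot\frac1T=1$ in expectation.
\end{proof}

For $K\ge2$ we have $4\sqrt K+5\le24K\ln K$, so the additive term is at most $12K\ln(K^2\bar NT)+1$. Corollaries~\ref{cor:informed} and~\ref{cor:uninformed} therefore imply both bounds of \citet{baron2019}, including their constants.

\subsection{Average regret}

The average bound follows as in their paper. The independence number satisfies $\alpha(G)\ge\sum_v1/|\Nb(v)|$ \citep{wei1981}. By concavity, $\frac1N\sum_vb(v)\le\sqrt{1+K\alpha(G)/N}$. The average regret is thus at most $8\sqrt{(\ln K)(1+K\alpha(G)/N)T}$, plus the additive term of Corollary~\ref{cor:uninformed} in the uninformed setting.

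\section{Conclusions}\label{sec:conclusions}

The individual regret theorem rests on two facts. Each hop from a center adds at most $\sqrt{T\ln K}$ to the regret bound (Lemma~\ref{lem:regret}). Centers can be chosen so that every agent pays within a constant of the best price the graph offers it (Theorem~\ref{thm:partition}).

The number of agents enters only through one computation of a maximal independent set. \citet{baron2019} asked whether the regret of uninformed agents must depend on $N$ at all. Appendix~\ref{app:free} modifies this one computation to show that it need not.

\appendix

\section{Luby's algorithm}\label{app:luby}

We recall the argument of \citet{metivier2011}.

\begin{lem}
After $L=\lceil\log_2(\bar N^2T)\rceil$ iterations, $C$ is a 2-MIS of $S$ with probability at least $1-1/T$.
\end{lem}

\begin{proof}
Ties have probability zero, so the elements of $C$ are at pairwise distance at least $3$. It suffices to show that no candidate remains active.

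At the start of an iteration, let $H$ be the graph on the active candidates that joins those at distance at most $2$ in $G$. For $u,v$ adjacent in $H$, let $u\to v$ be the event that $u$ draws the largest number in the union of the $H$-neighborhoods of $u$ and $v$. This event has probability at least $1/(\deg_Hu+\deg_Hv)$. When it occurs, $u$ joins $C$ and the $\deg_Hv$ edges at $v$ disappear. For each $v$, at most one event $u\to v$ occurs, so each edge is counted at most twice. The expected number of edges removed is therefore at least
\[
\frac12\sum_{\{u,v\}\in E(H)}\frac{\deg_Hv+\deg_Hu}{\deg_Hu+\deg_Hv}=\frac{|E(H)|}2.
\]
By Markov's inequality, some edge survives $L-1$ iterations with probability at most $\frac{N^2}{2}\,2^{-(L-1)}\le1/T$. If none survives, all active candidates join $C$ in the last iteration.
\end{proof}

\section{Removing the dependence on the number of agents}\label{app:free}

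This extension is not used in the proofs above. It relies on one external result, Theorem~1.1 of \citet{ghaffari2016}. That result gives a randomized distributed algorithm which grows an independent set without knowing the size of the graph, with each vertex broadcasting $O(1)$ numbers per round. After $O(\log\Delta+\log(1/\varepsilon))$ rounds, any given vertex of degree at most $\Delta$ is in the set or adjacent to it with probability at least $1-\varepsilon$.

\begin{thm}
Suppose each agent knows only $K$, $T$ and its neighbors. There is an algorithm, with messages of $O(K)$ numbers and identifiers, under which every agent satisfies
\[
R_T(v)\le12\,b(v)\sqrt{T\ln K}+O(\sqrt K+\ln T),
\]
where the hidden constant is absolute.
\end{thm}

\begin{proof}
Let $m(v)=\min\{|\Nb(v)|,K\}$ and $b'(v)=\sqrt{1+K/m(v)}\le\sqrt2\,b(v)$. Compute prices and candidates with $b'$ in place of $b$, in $O(\sqrt K)$ steps.

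\emph{Teams.} Each candidate $v$ announces a deterministically chosen list of $m(v)$ members of $\Nb(v)$, including itself. Call an agent \emph{crowded} if it is on more than $K$ lists. A crowded agent $x$ has $m(x)=K$, so it minimizes $b'$ and is a candidate. It forms a \emph{team} from itself and $K-1$ other agents that listed it. A candidate whose list contains no crowded agent takes that list as its team. Every remaining candidate is adjacent to a crowded agent, and so to the owner of a team.

An agent belongs to at most $K$ teams of the first kind, since their owners are on its list. It belongs to at most $K$ teams of the second kind, since these have no crowded members. Hence the intersection graph of the teams has degrees at most $2K^2$. Run Ghaffari's algorithm on this graph with $\varepsilon=1/T$. This takes $O(\ln(KT))$ steps, with each agent relaying the messages of its at most $2K$ teams.

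\emph{The policy.} The selected teams are disjoint. Let $W$ be their union. Their owners become centers, and their other members copy the owner. An agent at distance $1$ or $2$ from $W$ copies a neighbor closer to $W$. Every other agent copies its cheapest neighbor, with ties broken by identifier. A center $c$ averages only over its $m(c)-1$ teammates, and uses $b'(c)$ in its learning rate. The proof of Lemma~\ref{lem:regret}, with $b'$ and $n=m(c)-1\ge m(c)/2$, applies to every agent that reaches a center.

\emph{The regret.} Fix $v$, and follow cheapest neighbors from $v$ until the first candidate $u$. This path is deterministic, and the price drops by at least $1$ at each hop. Fix a team whose owner is in $\Nb(u)$. With probability at least $1-1/T$, this team is selected or meets a selected team, and then $\dist(u,W)\le2$.

On this event, the origin neighbors lead from $v$ along the path to its first agent $x$ with $\dist(x,W)\le2$, say in $k$ hops. From there they lead to a center $c$ in at most $3$ hops. Thus
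\[
4b'(c)+d(v)\le f(c)+k+3\le f(x)+k+6\le f(v)+6\le(4\sqrt2+6)\,b(v)\le12\,b(v).
\]
The preliminary steps add $O(\sqrt K+\ln T)$ to the regret, and the failure event adds at most $1$.
\end{proof}

\end{document}
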